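# Recovering the Sparse First Layer of a Deep Network from a Single Output

Claude

*Autonomous unpublished manuscript*

## Abstract

We give a polynomial-time method for recovering the sparse first layer of a deep feedforward network from one scalar output. The moment method of Sedghi and Anandkumar (2014) assumes that an expected Jacobian has full column rank, so it needs at least as many outputs as first-layer neurons. For a rectifier first layer, we replace their moment matrix by one of higher but constant order, and we prove the required rank bound. The main theorem has log-concave inputs and a Gaussian second layer. The remaining layers may form an arbitrary bias-free rectifier network, of any depth and size, subject only to a moment bound on its output. A second theorem covers smooth upper layers with non-random weights, binary labels and general input densities. Both are finite-sample guarantees.

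**Keywords:** Deep networks, sparse weights, score functions, method of moments, hypercontractivity.

## 1 Introduction

Few methods provably recover any weights of a deep network from random examples. One is due to Sedghi and Anandkumar (2014). They show that the correlation between the label and the score function of the input factors as $BA_1$. Here $A_1\in\mathbb R^{k\times n}$ is the first weight matrix and $B$ is an expected Jacobian of the rest of the network. If $B$ has full column rank, the correlation reveals the row span of $A_1$. If $A_1$ is also sparse and random, linear programming finds its rows.

The rank hypothesis is the main limitation. Since $B$ has one row per output, the hypothesis fails for every network with fewer than $k$ outputs, including binary classifiers and scalar regressors. The authors leave this case open. Their theorem also uses the exact population moment.

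In this paper we show that one output and polynomially many samples suffice for large classes of deep networks. We use the kink of the rectifier to isolate each neuron inside a moment of constant order.

### 1.1 Summary of Results

We keep the Bernoulli–Gaussian model for $A_1$ and the full sparsity range of Sedghi and Anandkumar. We need $n\gtrsim k\log^2k$ inputs, where they ask for $k\log^4k$. The first layer consists of rectifiers.

Theorem 1 is a moment identity. Suitable combinations of higher-order score moments form a $k\times k$ matrix that is diagonal, up to a remainder involving only high derivatives of the upper network. The combinations depend on the unknown weights, but only the analysis uses them.

Theorem 2 treats smooth upper layers with small second-layer weights, under a general input density. It replaces the rank hypothesis by a scalar condition on each neuron: the label must have a non-negligible average slope where the neuron switches on.

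Theorem 3, the main result, needs neither that condition nor smoothness. Suppose the output is
$$\varphi\big(A_2\max(A_1x,0)\big)+\text{noise},$$
where $x$ is smooth and strongly log-concave and $A_2$ is Gaussian with polynomially many rows. Let $\varphi$ be **any** bias-free rectifier network with $\mathbb E\varphi^4\le k^{1/100}(\mathbb E\varphi^2)^2\neq0$ under Gaussian input. Then with high probability we recover the rows of $A_1$, up to sign and order, to accuracy $\varepsilon$ in time $\mathrm{poly}(n,1/\varepsilon)$. The bound does not depend on the depth, size, weights or Lipschitz constant of $\varphi$.

As in the original theorem, the input density is known and only the first layer is recovered. The degree of our polynomial is large, and we have not optimized it.

### 1.2 Related Work

Recovery of a sparse matrix from its row span is due to Spielman et al. (2012). Luh and Vu (2015), Adamczak (2016) and Błasiok and Nelson (2016) lowered the required dimension, finally to $n\gtrsim k\log k$. Sun et al. (2017) allow denser matrices. These results all need the whole row span, so they leave the rank hypothesis in place. Our Proposition 2 is a noise-tolerant version of the argument of Spielman et al. and Adamczak.

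Janzamin et al. (2014, 2015) introduced higher-order score functions and used them to learn networks with one output. Their tensor decomposition needs the mean label to be a sum of one-neuron terms, that is, one hidden layer. The guarantees of Ge et al. (2018), Awasthi et al. (2021) and Diakonikolas et al. (2026) are also for one hidden layer.

The closest result for deep networks is by Goel and Panigrahy (2019). They recover the lowest layer under Gaussian input when its thresholds are of order at least $\sqrt{\log k}$ and the upper network is a polynomial with bounded coefficients and non-negligible linear terms. They also detect neurons by correlating the label with derivatives of a delta function on a hyperplane. At low thresholds this gives a polynomial sample bound, but the search may take exponential time. Our thresholds are zero, and sparsity replaces the search.

Chen et al. (2021) and Diakonikolas et al. (2025) use homogeneity and transformed labels to learn bias-free rectifier networks, and we borrow both ideas. They allow dense weights and output a predictor, but their running time is exponential in $k$. The latter paper needs $n^22^{O(k^3L^2/\varepsilon^2)}$ samples for an $L$-Lipschitz network. Damian et al. (2025) recover the row span when $k$ is fixed. To our knowledge, Theorem 3 is the first single-output guarantee that is polynomial in $k$ and allows arbitrary rectifier layers above the second.

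## 2 Moments of a Neural Network

### 2.1 Feedforward network with a rectifier first layer

Write $A=A_1$. Its rows $a_1,\dots,a_k$ are linearly independent unit vectors. The input $x\in\mathbb R^n$ has a known positive density $p$ in the Schwartz class. The label $y$ is a scalar with
$$z=Ax,\qquad h=\max(z,0),\qquad \mathbb E[y\mid x]=G(h).\tag{1}$$
The function $G$ represents all the higher layers.

Let $a_i^*$ be the $i$-th column of the pseudoinverse $A^+$, and let $\nabla_i$ be the derivative in $x$ along $a_i^*$. Moving along $a_i^*$ changes $z_i$ at unit speed and fixes the other $z_j$. We write $\partial_iG$ for the derivative in $h_i$, $p_i$ for the density of $z_i$, and $\mathbb P_i,\mathbb E_i$ for conditioning on $z_i=0$. The Euclidean norm of a vector or tensor is $|\cdot|$.

### 2.2 Method-of-moments: weighted score functions

Stein's lemma gives one vector in the row span of $A$ for each output. We obtain more by multiplying the density by monomials and differentiating.

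#### 2.2.1 Results

**Definition: Weighted score matrix.** Fix an integer $R\ge1$. For multi-indices $\alpha,\alpha'$ of order at most $R+1$, put $t_{\alpha,\alpha'}=\partial_x^\alpha(x^{\alpha'}p)$. Let $S(x)$ be the matrix with rows $\nabla t_{\alpha,\alpha'}(x)^\top/p(x)$, and let
$$M=\mathbb E[yS(x)],\qquad \mathcal V=\mathbb E\big[y^2\|S(x)\|_F^2\big].$$

We assume $\mathcal V<\infty$. The matrix $M$ has $n^{O(R)}$ rows, and the row $\alpha=\alpha'=0$ is the moment of Sedghi and Anandkumar. For a weight $\omega\in\Omega=\{1,z_1,\dots,z_k\}$, define
$$t_i^\omega=\frac{\nabla_i^{R+1}(z_i^R\,\omega\,p)}{R!},\qquad W^\omega_{ij}(G)=\int G(h)\,\nabla_jt_i^\omega\,dx,\qquad \kappa_i^\omega(G)=p_i(0)\,\mathbb E_i[\omega\,\partial_iG(h)].$$

**Theorem 1.** *In the network (1):*

*(i) Every row of $M$ lies in the row span of $A$.*

*(ii) If $G\in C^{R+2}$ and its derivatives up to that order grow at most polynomially, then*
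$$W^\omega_{ij}(G)=\mathbf 1_{i=j}\,\kappa_i^\omega(G)+\frac{(-1)^R}{R!}\,\mathbb E\big[\omega\,h_i^R\,\mathbf 1_{z_j>0}\,\partial_i^{R+1}\partial_jG(h)\big].\tag{2}$$

*(iii) Suppose $AA^\top\succeq I/2$, and for every $i$ some $\omega_i\in\Omega$ satisfies*
$$|W_{ii}^{\omega_i}(G)|-\sum_{j\ne i}|W_{ij}^{\omega_i}(G)|\ge\beta>0.$$
*Then the $k$-th singular value of $M$ obeys $\sigma_k(M)\ge\beta(2n)^{-R-2}$.*

*Proof.* (i) Let $Au=0$. Each entry of $Mu$ has the form $\int G(h)\,u\cdot\nabla t\,dx$ with $t$ a Schwartz function. On a line parallel to $u$, the factor $G(h)$ is constant and $u\cdot\nabla t$ integrates to zero. This uses only that $\mathbb E[y\mid x]$ is a function of $Ax$.

(ii) One integration by parts gives
$$W_{ij}^\omega=-\int\mathbf 1_{z_j>0}\,\partial_jG(h)\,t_i^\omega\,dx.$$
Write $x=x_0+sa_i^*$ with $a_i\cdot x_0=0$, so that $z_i=s$ and $dx=dx_0\,ds$. As a function of $s$, the factor $\mathbf 1_{z_j>0}\partial_jG(h)$ is constant for $s<0$ and is $C^{R+1}$ on the right of $0$. Its jump at $0$ is $\mathbf 1_{i=j}\partial_iG(h(x_0))$. Apply Proposition 1 below with $g=\omega p$ and integrate over $x_0$.

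(iii) We have $\|a_i^*\|_1\le\sqrt{2n}$ and $\|a_l\|_1\le\sqrt n$. So $t_i^{\omega_i}$ is a combination of the $t_{\alpha,\alpha'}$ whose coefficients have $\ell_1$ norm at most $(2n)^{R+1}$. Let $Q$ have these coefficient vectors as its rows. Then $QMA^+=(W_{ij}^{\omega_i})_{ij}$. By diagonal dominance, every $u\in\mathbb R^k$ satisfies
$$\beta\|u\|_\infty\le\|QMA^+u\|_\infty\le(2n)^{R+1}|MA^+u|.$$
Since $|A^+u|\le\sqrt{2k}\,\|u\|_\infty$, the claim follows. ∎

**Proposition 1.** *Let $f$ be constant on $(-\infty,0)$ and $C^{R+1}$ on $[0,\infty)$, with polynomially growing derivatives and a jump $J$ at $0$. For every Schwartz function $g$,*
$$-\frac1{R!}\int_{\mathbb R} f\,(s^Rg)^{(R+1)}\,ds=Jg(0)+\frac{(-1)^R}{R!}\int_0^\infty s^Rf^{(R+1)}g\,ds.$$

*Proof.* Integrate by parts $R+1$ times on each half-line. At $0$, the $R$-th derivative of $s^Rg$ equals $R!\,g(0)$ and all lower derivatives vanish. So only the first integration leaves a boundary term. ∎

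**Remark 1 (Role of the kink).** The operator $z_i^R\nabla_i^{R+1}$ annihilates $1,h_i,\dots,h_i^R$, but it maps $\mathbf 1_{z_i>0}$ to a multiple of the delta function. That indicator occurs only in the derivative of the network along $a_i^*$. This is why the main term in (2) is diagonal for every input density.

## 3 Learning the Weight Matrix

We say that $A$ is *recovered to accuracy $\varepsilon$* if, after reordering and changing signs, each output vector is within $\varepsilon$ of the corresponding row. Running times count arithmetic operations and evaluations of $S$.

> **Algorithm 1: Learning the first layer**
>
> **Input:** samples $(x_1,y_1),\dots,(x_N,y_N)$, the width $k$ and the order $R$.
> 1. Form $\widehat M=\frac1N\sum_s y_sS(x_s)$.
> 2. Let $\widehat\Pi$ be the projector onto the top $k$ right singular vectors of $\widehat M$.
> 3. Return the output of Algorithm 2 on $\widehat\Pi$.

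**Identifiability.** If $\sigma_k(M)>0$, then $M$ determines the projector $\Pi$ onto the row span of $A$. Within that span the rows are distinguished by their sparsity.

**$\ell_1$ optimization.** We use the linear programs of Spielman et al. (2012), run over all pairs of coordinates as in Adamczak (2016) and Błasiok and Nelson (2016). Sampling error destroys exact zeros, so we rank the solutions by the ratio of their $\ell_1$ and $\ell_2$ norms.

> **Algorithm 2: Sparse basis of an approximate subspace**
>
> 1. For each pair $j<j'$, minimize $\|s\|_1$ subject to $\widehat\Pi s=s$ and $s_j+s_{j'}=1$. If this is feasible, record the candidate $s/|s|$.
> 2. Scan the candidates by increasing $\ell_1$ norm. Keep a candidate if its inner product with every kept vector is below $1/2$ in absolute value.
> 3. Return the first $k$ vectors kept.

### 3.1 Guarantees for learning first layer weights

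Fix an integer $\lambda\ge1$. In this subsection $R=\lambda(3\lambda+2)$.

**Assumptions**

- **A.1 Rectifier first layer:** The model (1) holds.
- **A.2 Smooth upper layers, visible neurons:** $G(h)=\Phi(A_2h)$, where $\Phi\in C^{R+2}$ and $\nabla^{R+2}\Phi$ has operator norm at most $k^\lambda$ everywhere. The columns of $A_2$ have norm at most $k^{-1/\lambda}$. For each $i$, $|\kappa_i^1(G)|\ge k^{-\lambda}$.
- **A.3 Input moments:** $\mathcal V<\infty$, and $\mathbb E|z_i|^R\le k^\lambda$ for each $i$.
- **A.4 Input dimension:** $n\ge c_1k\log^2n$ for a large absolute constant $c_1$.
- **A.5 Sparse connectivity:** $X\in\mathbb R^{k\times n}$ has independent entries, each standard Gaussian with probability $\theta$ and zero otherwise. Here $2/k\le\theta\le c_2/\sqrt k$ for a small absolute constant $c_2$.
- **A.6 Normalization:** $A$ is $X$ with its rows scaled to unit length.

For large $k$, the derivative bound in A.2 holds for any fixed number of sigmoid or tanh layers with bounded spectral norms, whatever their widths and biases. The condition on $\kappa_i^1$ concerns one neuron at a time. For example, for a binary classifier $G(h)=\sigma(A_2h+b)$ with $\sigma$ the sigmoid, $\kappa_i^1$ is the outgoing weight of neuron $i$ times the positive number $p_i(0)\,\mathbb E_i[\sigma'(A_2h+b)]$.

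For bounded labels and standard Gaussian input, $\mathcal V\le n^{O(R)}$. Up to the constant, A.4 is equivalent to $n\gtrsim k\log^2k$.

**Theorem 2.** *Assume A.4–A.6 and let $\varepsilon\in(0,1)$. With probability at least $1-1/n$ over $A$, the following holds for every network and density satisfying A.1–A.3. Given $N\ge n^{O(R)}\mathcal V/\varepsilon^2$ samples, Algorithm 1 recovers $A$ to accuracy $\varepsilon$ with probability at least $1-1/n$, in time $Nn^{O(R)}$.*

*Proof.* Take $\omega=1$ in (2). The remainders in row $i$ have absolute sum at most
$$k\cdot k^\lambda\cdot k^\lambda k^{-(R+2)/\lambda}\le k^{-\lambda-1}.$$
So Theorem 1(iii) applies with $\beta=k^{-\lambda}/2$, and Proposition 2 below finishes the proof. ∎

**Proposition 2 (Stable sparse recovery).** *Under A.4–A.6, the following hold with probability at least $1-1/n$ over $A$, with absolute constants $c,C$.*

*(a) $I/2\preceq AA^\top\preceq2I$.*

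*(b) For every rank-$k$ orthogonal projector $\widehat\Pi$ with $\|\widehat\Pi-\Pi\|\le\eta\le cn^{-2}$, Algorithm 2 recovers $A$ to accuracy $Cn^2\eta$.*

*(c) If $\sigma_k(M)\ge\tau>0$, $\varepsilon\in(0,1)$ and $N\ge Cn^5\mathcal V/(\tau\varepsilon)^2$, then Algorithm 1 recovers $A$ to accuracy $\varepsilon$ with probability at least $1-1/n$.*

*Proof.* Fix a small absolute constant $\delta$, and choose $c_1,c_2$ in terms of it. In particular $\theta$ is much smaller than $\delta$. Let $X_j$ be the columns of $X$, and let $\chi_l$ be independent Bernoulli($\theta$) variables. Put $m_1=\sqrt{2/\pi}$ and
$$K(u)=\frac1\theta\,\mathbb E\Big(\sum_l\chi_lu_l^2\Big)^{1/2},\qquad L(u)=\frac{\|u^\top X\|_1}{m_1\theta n},\qquad Q(u)=\frac{|u^\top X|}{\sqrt{\theta n}}.$$
Then $K=\mathbb EL$ is a norm. For every index set $J$,
$$K(u)\ge|u|,\qquad K(u)\ge\frac{|u|^2}{(\|u\|_\infty^2+\theta|u|^2)^{1/2}},\qquad K(u)\ge(1-\theta|J|)\|u_J\|_1,\qquad K(u)\ge\frac{\|u\|_1}{2\sqrt{\theta k}}.\tag{3}$$
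The first two bounds follow from the identity $K(u)=\sum_lu_l^2\,\mathbb E(u_l^2+\sum_{r\ne l}\chi_ru_r^2)^{-1/2}$ and Jensen's inequality. For the third, restrict to the events that exactly one index of $J$ is selected. For the fourth, convexity and symmetry give $K(u)\ge\|u\|_1K(\mathbf 1)/k$. Then use $\mathbb E\sqrt T\ge(\mathbb ET)^{3/2}/(\mathbb ET^2)^{1/2}$ for $T=\sum_l\chi_l$.

*Step 1: four events.* With probability at least $1-1/n$:

- **(E1)** $\|XX^\top/(\theta n)-I\|\le\delta$.
- **(E2)** $|L(u)-K(u)|\le\delta K(u)$ for all $u$.
- **(E3)** For all $l$ and all $u$ with $u_l=0$, we have $\sum_{j:X_{lj}\ne0}|u\cdot X_j|\le\delta m_1\theta nK(u)$.
- **(E4)** For each $l$, some sum $b=X_j+X_{j'}$ with $j\neq j'$ has $b_l\ge2$ and at most $8\theta k$ other nonzero entries, each of size at most $b_l/2$.

For (E1), note that $\mathbb Ee^{|X_j|^2/4}\le e^{\theta k}$. So each column has $|X_j|^2\le C(\theta k+\log n)$ except with probability $n^{-10}$. Truncating at this level changes the covariance $\theta I$ by a factor $1-O(n^{-4})$. The matrix Chernoff inequality (Tropp, 2012) gives (E1) once $\theta n\ge C_\delta(\theta k+\log n)\log n$, which follows from A.4 and $\theta k\ge2$.

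For (E2) and (E3) we use Proposition 2.1 of Adamczak (2016). For $n'$ independent Bernoulli–Gaussian columns and $q\ge\max(2,\log k)$, it states that with probability at least $1-e^{-q}$,
$$\sup_{\|u\|_1\le1}\Big|\sum_{j\le n'}\big(|u\cdot X_j|-\mathbb E|u\cdot X_j|\big)\Big|\le C\big(\sqrt{n'\theta q}+q\big).$$
Take $q=3\log n$ and $n'\le n$. By the last bound in (3), the deviation at any $u$ is at most $C\sqrt{k\log n/n}\cdot\theta nK(u)$. This proves (E2). For (E3), condition on row $l$. Its support has size at most $2\theta n$ except with probability $e^{-\theta n/3}$. Apply the same bound to those columns, whose mean contribution is at most $2\theta\cdot m_1\theta nK(u)$.

For (E4), let $q_0>1$ be the level that a standard Gaussian exceeds with probability $1/(8\theta k)$. Ask that a column have $l$-th entry above $q_0$, and that its other nonzero entries have size at most $q_0$, number at most $4\theta k$, and avoid a prescribed set of at most $4\theta k$ positions. This has probability at least
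$$\frac1{8k}\Big(1-\frac14-\frac14-4\theta^2k\Big)\ge\frac1{32k}.$$
Find one such column in the first half of $X$. Then find one in the second half that avoids the other positions of the first. This fails with probability at most $2e^{-n/(100k)}$. A union bound completes Step 1.

Event (E1) gives (a), and also $|a_l\cdot a_r|\le2\delta$ for $l\ne r$.

*Step 2: each row is close to a candidate.* Let $u_l=0$. Split the coordinates according to the support of row $l$. By (E2) and (E3),
$$L(te_l+u)\ge|t|L(e_l)+(1-3\delta)K(u).\tag{4}$$
Take $j,j',b$ from (E4). Put $f(s)=s_j+s_{j'}$, $s^*=e_l^\top X/b_l$ and $\ell=\|s^*\|_1$. Then $f(s^*)=1$ and $1\le\ell\le n$.

For $s=(te_l+u)^\top X$, the third bound in (3) gives
$$|t-f(s)/b_l|=|b\cdot u|/b_l\le0.6K(u).$$
Hence the right side of (4) is at least $|f(s)|L(e_l)/b_l+K(u)/4$. Also $L\big((t-f(s)/b_l)e_l+u\big)\le2K(u)$. So every $s$ in the row span satisfies
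$$\|s\|_1\ge|f(s)|\,\ell+\tfrac18\|s-f(s)s^*\|_1.\tag{5}$$

The vector $\widehat\Pi s^*/f(\widehat\Pi s^*)$ is feasible for the pair $(j,j')$. So any optimum $\hat s$ has $\|\hat s\|_1\le(1+Cn\eta)\ell$. Its projection $s=\Pi\hat s$ has $\|s-\hat s\|_1\le C\sqrt n\,\eta\ell$ and $|f(s)-1|\le Cn\eta$. Now (5) yields $\|\hat s-s^*\|_1\le Cn\eta\ell$. Since $|s^*|\ge\ell/\sqrt n$, the candidate $\hat s/|\hat s|$ is within $Cn^{3/2}\eta$ of $a_l$.

*Step 3: the scan keeps accurate candidates.* Define the score of $s$ as $\|s\|_1/(m_1\sqrt{\theta n}\,|s|)$. For $s=u^\top X$ it equals $L(u)/Q(u)$. Each row has score at most $1+2\delta$, and the score of its candidate from Step 2 is larger by at most $Cn^2\eta$.

Consider any candidate of score at most $1+3\delta$. Applying $\Pi$ moves it by at most $\eta$ and changes its score by at most $C\sqrt n\,\eta$. By (E1), (E2) and the second bound in (3), the projection is a multiple of $(e_l+u)^\top X$ for some $l$, with $u_l=0$ and $|u|\le C\sqrt\delta$. These candidates therefore form $k$ nonempty groups, each within $C\sqrt\delta$ of some $\pm a_l$. The scan keeps exactly the first member of each group.

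For such $u$, (E1) gives $Q(e_l+u)\le Q(e_l)(1+C\sqrt\delta\,|u|)$. Together with (4) and $K(u)\ge|u|$, this gives
$$\frac{L(e_l+u)}{Q(e_l+u)}\ge\frac{L(e_l)}{Q(e_l)}+\frac{|u|}2.$$
The first member of group $l$ scores no more than the candidate from Step 2. So it has $|u|\le Cn^2\eta$, which proves (b).

*Step 4: sampling.* We have $\mathbb E\|\widehat M-M\|_F^2\le\mathcal V/N$. By Theorem 1(i), $\widehat M(I-\Pi)=(\widehat M-M)(I-\Pi)$. Hence $\|\widehat\Pi-\Pi\|\le2\|\widehat M-M\|/\tau$ whenever $\|\widehat M-M\|\le\tau/2$. Markov's inequality and (b) give (c). ∎

**Remark 2 (Many outputs).** For a vector label, stack the matrices $M$ of its coordinates. Proposition 2 does not use the form of the activation, and the rank hypothesis of Sedghi and Anandkumar implies $\sigma_k(M)>0$. So part (c) also gives a finite-sample version of their theorem.

**Remark 3 (Exact connectivity).** With probability $1-O(1/n)$, every nonzero entry of $A$ exceeds $n^{-4}$ in size. Taking $\varepsilon=n^{-4}/3$ and thresholding recovers the connections of the first layer exactly.

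### 3.2 Extension to arbitrary deep networks

We now drop A.2 and A.3. The upper layers need not be smooth, and nothing is assumed about the effect of individual neurons. Fix an integer $\lambda\ge1$ and set $R=\lambda+16$.

**Assumptions**

- **B.1 Log-concave input:** $\mathbb Ex=0$ and $p=e^{-V}$, where $V$ is smooth and $\nabla^2V\succeq c_3I$ for a constant $c_3>0$. For each $r\ge2$, the operator norm of $\nabla^rV$ is bounded by a constant independent of $n$.
- **B.2 Gaussian second layer:** $A_2\in\mathbb R^{m\times k}$, with $m\le k^\lambda$, has i.i.d. centered Gaussian entries of positive variance. It is independent of $A$ and of the higher layers.
- **B.3 Homogeneous upper layers:** $G(h)=F(A_2h)+\text{const}$. The function $F\ge0$ is measurable, and for some $\gamma\in(0,2]$ it satisfies $F(s\xi)=s^\gamma F(\xi)$ for all $s>0$.
- **B.4 Output moments:** In the normalization below,
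$$\Lambda:=(\mathbb EF(\xi)^2)^{1/2}\le\gamma k^{1/200},\qquad \mathbb E[y^2\mid x]\le k^\lambda\big(1+F(A_2h)^2\big).$$

Here $\xi\sim\mathcal N(0,I_m)$, and $F$ is not almost everywhere zero. Rescaling $A_2$ only rescales $F$, and rescaling $y$ does not affect the algorithm. We therefore normalize so that $\mathbb EF(\xi)=1$ and $A_2=U/H$, where $H^2=\mathbb E|h|^2$ and $U$ has standard Gaussian entries.

Assumption B.1 includes all centered Gaussians with covariance between two constant multiples of $I$. It does not require independent coordinates.

To apply B.3, let $\varphi$ be any bias-free network built from rectifiers, leaky rectifiers, max-pooling and skip connections. Suppose we observe $\varphi(A_2h)+\zeta$, with independent centered noise $\zeta$, and let $y$ be its square. Then B.3 holds with $F=\varphi^2$ and $\gamma=2$. Assumption B.4 holds if $\mathbb E\varphi(\xi)^4\le k^{1/100}$ and $\mathbb E\zeta^4\le k^\lambda/8$, in units where $\mathbb E\varphi(\xi)^2=1$. Without noise we may instead take $y=|\varphi(A_2h)|^\gamma$ for a smaller $\gamma$.

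Some condition like B.4 is needed. The network $\varphi(\xi)=\max(\min_l\xi_l,0)$ is nonzero with probability $2^{-m}$, so polynomially many labels reveal nothing when $m$ is large.

**Theorem 3.** *Assume A.1, A.4–A.6 and B.1–B.4, and let $\varepsilon\in(0,1)$. With $n^{O(\lambda)}/\varepsilon^2$ samples and time, Algorithm 1 recovers $A$ to accuracy $\varepsilon$. The probability of failure, over $A$, $A_2$ and the sample, is $O(k^{-1/100})$. The implied constants depend only on $\lambda$ and the constants in B.1.*

The proof replaces $G$ by a smooth function with almost the same moments and a small remainder in (2). It then bounds all the diagonal terms from below, using Euler's identity $\xi\cdot\nabla F=\gamma F$ and the positivity of $F$.

Fix $A$ in the event of Proposition 2, and take $k$ large. Constants may depend on $\lambda$ and B.1. Put
$$v=\frac hH,\quad w=\frac v{|v|},\quad\mu=\mathbb Ev,\quad\rho=|\mu|^2,\quad\eta=\frac{\log k}{\sqrt k},\quad D=\lceil\log^{3/2}k\rceil,$$
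where $w$ is any fixed unit vector when $v=0$. A prime denotes evaluation at an independent copy of $x$.

We write $O_*(r)$ for a random quantity whose norm is at most $Cr$ outside an event of probability $Ce^{-c\log^2k}$, and each of whose moments is polynomially bounded in $k$. Call a random vector *small* if it equals $g(x)-\mathbb Eg+O_*(\eta)$ for some $O(k^{-1/2})$-Lipschitz map $g:\mathbb R^n\to\mathbb R^k$. A scalar $O_*(\eta)$ also counts as small.

**Lemma 1.** *We have $p_i(0)\ge c$, $H^2\asymp k$ and $c\le\rho\le1-1/e$. Under $\mathbb P$ and under each $\mathbb P_i$, the vector $w-\mu$ is small, and*
$$|v|=1+O_*(\eta),\qquad\mu\cdot v=\rho+O_*(\eta),\qquad w\cdot w'=\rho+O_*(\eta).$$
*If $r$ is small under $\mathbb P_i$ and $0\le j\le D$, then*
$$\big|\mathbb E_i[r\otimes w^{\otimes j}]\big|\le C\sqrt D\,\eta\,\rho^{j/2}.\tag{6}$$

*Proof.* By the Bakry–Émery criterion, $p$ and its conditional laws on hyperplanes satisfy the Poincaré inequality and Gaussian concentration, with dimension-free constants (Bakry et al., 2014). Thus $\mathbb Ez_l^2\le C$. Integration by parts gives $\mathbb E[z_l\partial_{a_l}V]=1$ and $\mathbb E(\partial_{a_l}V)^2=\mathbb E\partial_{a_l}^2V\le C$, so $\mathbb Ez_l^2\ge c$.

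Each $z_l$ is therefore centered and log-concave, with variance of order one. For such a variable, $p_l(0)$, $\mathbb Eh_l$ and $\mathbb Eh_l^2$ are of order one, and $\mathbb P(z_l>0)\le1-1/e$ (Lovász and Vempala, 2007, Section 5). Cauchy–Schwarz gives $(\mathbb Eh_l)^2\le(1-1/e)\mathbb Eh_l^2$. This proves the first three claims.

For a 1-Lipschitz scalar function $g$,
$$\frac d{ds}\mathbb E[g\mid z_i=s]=\mathbb E[\partial_{a_i}g\mid z_i=s]-\operatorname{Cov}(g,\partial_{a_i}V\mid z_i=s).$$
This is $O(1)$ by the Poincaré inequality, so $|\mathbb E_ig-\mathbb Eg|\le C$. By duality the same holds for vector-valued $g$. In the definition of a small vector we may therefore center $g$ under whichever law is in use.

For such a centered $g$, the Poincaré inequality in each coordinate bounds the mean of $|g|^2$ by $C$, so $g=O_*(1)$. Concentration in $x$, with $x'$ fixed, gives $g\cdot g'=O_*(\eta)$. Hence a small $r$ has mean $O(\eta)$, and both $r\cdot r'$ and $\mu\cdot r$ are $O_*(\eta)$.

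The map $v$ is $O(k^{-1/2})$-Lipschitz and $\mathbb E|v|^2=1$. So $|v|=1+O_*(\eta)$, and both $v-\mu$ and $w-\mu$ are small. The estimates for $\mu\cdot v$ and $w\cdot w'$ follow by expanding around $\mu$. Finally,
$$\big|\mathbb E_i[r\otimes w^{\otimes j}]\big|^2=\rho^j|\mathbb E_ir|^2+\mathbb E_i\big[(r\cdot r')\big((w\cdot w')^j-\rho^j\big)\big].$$
Outside the exceptional event, the last integrand is at most $CD\eta^2\rho^j$ in size. The exceptional event contributes $e^{-\Omega(\log^2k)}$, which is less than $\eta^2\rho^D$. ∎

**Gaussian facts.** Let $F=\sum_dF_d$ be the expansion of $F$ into Hermite components, and put $c_d=\mathbb EF_d(\xi)^2$. Then $\sum_dc_d=\Lambda^2$. For unit vectors $w,w'$, Mehler's formula gives
$$\mathbb E_U[F_d(Uw)F_{d'}(Uw')]=\mathbf 1_{d=d'}\,c_d\,(w\cdot w')^d.\tag{7}$$
This is the usual kernel computation for a random layer (Daniely et al., 2016). It shows that $w^{\otimes d}\mapsto F_d(Uw)$ extends to a linear map $I_d$ on symmetric tensors, and to all tensors by symmetrizing first. Each $I_d(T)$ is a polynomial of degree at most $d$ in $U$, with $\|I_d(T)\|_{L^2(U)}\le\sqrt{c_d}\,|T|$, and different degrees are orthogonal. Differentiating along the sphere gives
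$$\nabla F_d(Uw)\cdot Ur=d\,I_d(r\otimes w^{\otimes(d-1)})\qquad\text{for }r\perp w.\tag{8}$$

We use two standard inequalities.

- *Hypercontractivity* (Janson, 1997, Chapter 5). A polynomial $f$ of degree at most $d$ in Gaussian variables satisfies $\|f\|_{5/2}\le(3/2)^{d/2}\|f\|_2$.
- *Reverse hypercontractivity* (Borell, 1982). If $F\ge0$, $q<q'<1$ and $0\le\rho\le(1-q')/(1-q)$, then $\|\sum_d\rho^{d/2}F_d\|_q\ge\|F\|_{q'}$.

*Proof of Theorem 3.*

*Step 1: a smooth substitute for $G$.* An additive constant does not affect $W_{ij}^\omega$, so take $G(h)=|v|^\gamma F(Uw)$. Let $P=\sum_{d\le D}F_d$. Let $\chi\in[0,1]$ be a fixed smooth function of $|v|$, equal to $1$ on $[3/4,5/4]$ and supported in $[1/2,2]$. Define
$$\widetilde G(h)=\chi|v|^\gamma P(Uw)=\sum_{d\le D}I_d\big(\chi|v|^\gamma w^{\otimes d}\big).$$

We have $W_{ij}^\omega(G)=\mathbb E[qG]$, where $q=\nabla_jt_i^\omega/p$. This $q$ is a polynomial, with bounded degree and coefficients, in $z_i$, $\omega$ and the derivatives of $V$ along $a_i^*,a_j^*$. Each of these variables is either bounded, or centered and $O(1)$-Lipschitz. Hence $\mathbb Eq^4\le C$. Now write
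$$G-\widetilde G=|v|^\gamma(F-P)(Uw)+(1-\chi)|v|^\gamma P(Uw).$$
By (7), Cauchy–Schwarz and Lemma 1,
$$\mathbb E_U\Big(\mathbb E\big[q|v|^\gamma(F-P)(Uw)\big]\Big)^2=\sum_{d>D}c_d\,\mathbb E\big[qq'|v|^\gamma|v'|^\gamma(w\cdot w')^d\big]\le C\Lambda^2\big((3/4)^D+e^{-c\log^2k}\big).$$
The second term contributes at most $\Lambda\,\mathbb E[|q|\,|v|^\gamma(1-\chi)]\le C\Lambda e^{-c\log^2k}$ in $L^2(U)$. So the $L^2(U)$ norm of $W_{ij}^\omega(G)-W_{ij}^\omega(\widetilde G)$ decays faster than every power of $k$.

*Step 2: the remainder.* By the Leibniz rule, a partial derivative of order $R+2$ of the map $v\mapsto\chi|v|^\gamma w^{\otimes d}$ is a sum of at most $(d+1)^{R+2}$ tensors. Each has bounded norm, because the undifferentiated factors $w$ are unit vectors. Each derivative in $h$ gains a factor $1/H$. So for every $h$,
$$\|\partial_i^{R+1}\partial_j\widetilde G(h)\|_{L^2(U)}\le C\Lambda(D/\sqrt k)^{R+2}.$$
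Put $\beta=k^{-4-\lambda/2}$. Apply (2) to $\widetilde G$, and add the error from Step 1. Since $R=\lambda+16$,
$$\mathbb E_U\sum_{i,j,\omega}\big|W_{ij}^\omega(G)-\mathbf 1_{i=j}\kappa_i^\omega(\widetilde G)\big|\le C\Lambda k^3(D/\sqrt k)^{R+2}\le\beta/k.\tag{9}$$
With probability at least $1-1/k$, the sum in (9) is at most $\beta$. It remains to find weights $\omega_i$ with $|\kappa_i^{\omega_i}(\widetilde G)|\ge2\beta$.

*Step 3: reduction to one statistic per neuron.* Let $u_l$ be the columns of $U$. At $v_i=0$ we have $\partial|v|/\partial v_i=0$. Therefore
$$\kappa_i^\omega(\widetilde G)=\frac{p_i(0)}H\,u_i\cdot\Gamma_i^\omega,\qquad\Gamma_i^\omega=\mathbb E_i\big[\omega\,\chi|v|^{\gamma-1}\nabla P(Uw)\big].\tag{10}$$
Under $\mathbb P_i$ we have $w_i=0$ wherever $\chi\neq0$. So the vectors $\Gamma_i^\omega$ do not depend on $u_i$.

To show that one of them is large, define
$$\psi=\mu+(1-\rho)\frac zH,\qquad Y_i=\mathbb E_i\big[\chi|v|^{\gamma-1}\nabla P(Uw)\cdot U\psi\big].$$
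Since $\psi$ is affine in $z$,
$$|Y_i|=\Big|\Gamma_i^1\cdot U\mu+\frac{1-\rho}H\sum_l\Gamma_i^{z_l}\cdot u_l\Big|\le C\|U\|_F\max_\omega|\Gamma_i^\omega|.\tag{11}$$
We will show that every $Y_i$ is close to the same positive variable $\gamma Z$, where
$$Z=\sum_{d\ge0}I_d(\mu^{\otimes d})=\sum_{d\ge0}\rho^{d/2}F_d(U\mu/|\mu|).$$

*Step 4: Euler's identity.* Let $\mathcal E=\xi\cdot\nabla$. Its Gaussian adjoint is $\mathcal E^*f=(|\xi|^2-m)f-\mathcal Ef$. For a polynomial $f$, homogeneity gives
$$\mathbb E[F(s\xi)f(s\xi)]=s^\gamma\,\mathbb E[F(\xi)f(s\xi)].$$
Differentiate at $s=1$, placing the derivative on the Gaussian density on the left side. This yields $\mathbb E[F\,\mathcal E^*f]=\gamma\,\mathbb E[Ff]$, with no smoothness needed from $F$.

If $\deg f\le D-2$, we may replace $F$ by $P$ on both sides. So $\mathcal EP$ and $\gamma P$ have the same Hermite components up to degree $D-2$. The two remaining components are read off from $\mathcal EF_d=dF_d+\Delta F_d$, where $\Delta F_d$ has degree at most $d-2$. Thus
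$$\mathcal EP=\sum_{d\le D}\gamma_dF_d,\qquad\gamma_d=\begin{cases}\gamma,&d\le D-2,\\ d,&d\in\{D-1,D\}.\end{cases}\tag{12}$$

*Step 5: each $Y_i$ is close to $\gamma Z$.* Decompose $\chi|v|^{\gamma-1}\psi=bw+r$ with $r\perp w$. Since $z\cdot h=|h|^2$, Lemma 1 gives
$$b=\chi|v|^{\gamma-2}\big(\mu\cdot v+(1-\rho)|v|^2\big)=1+O_*(\eta).$$
Consequently $r=\psi-v+O_*(\eta)$. The map $\psi-v$ is $O(k^{-1/2})$-Lipschitz and has mean zero, so $r$ is small. These two properties are the reason for the choice of $\psi$.

By (8) and (12),
$$Y_i=\sum_{d\le D}I_d(T_d),\qquad T_d=\gamma_d\,\mathbb E_i[b\,w^{\otimes d}]+d\,\mathbb E_i[r\otimes w^{\otimes(d-1)}].$$
We also have the telescoping identity
$$b\,w^{\otimes d}-\mu^{\otimes d}=(b-1)w^{\otimes d}+\sum_{j<d}\mu^{\otimes(d-1-j)}\otimes(w-\mu)\otimes w^{\otimes j}.$$
Applying (6) to $b-1$, $w-\mu$ and $r$ gives
$$|T_d-\gamma_d\mu^{\otimes d}|\le CD^3\eta\,\rho^{d/2}.$$
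By Lemma 1, $3\rho/2<0.95$. Hypercontractivity now yields
$$\|Y_i-\gamma Z\|_{L^{5/2}(U)}\le C\Lambda D^3\eta\sum_{d\le D}(3\rho/2)^{d/2}+\Lambda(D+2)\sum_{d\ge D-1}(3\rho/2)^{d/2}\le C\Lambda D^3\eta.$$
Let $t=k^{-1/11}$. By Markov's inequality, a union bound and $\Lambda/\gamma\le k^{1/200}$,
$$\mathbb P_U\Big(\max_i|Y_i-\gamma Z|>\frac{\gamma t}2\Big)\le Ck\Big(\frac{\Lambda D^3\eta}{\gamma t}\Big)^{5/2}=O(k^{-1/100}).\tag{13}$$

*Step 6: $Z$ is not small.* Hölder's inequality gives $1=\mathbb EF\le(\mathbb EF^{1/5})^{5/9}(\mathbb EF^2)^{4/9}$. So $\mathbb EF^{1/5}\ge\Lambda^{-8/5}$. Since $\rho\le2/3$, reverse hypercontractivity applies with $q=-1/5$ and $q'=1/5$. It gives $\mathbb E_UZ^{-1/5}\le\Lambda^{8/5}$. Hence
$$\mathbb P_U(Z\le t)\le t^{1/5}\Lambda^{8/5}=O(k^{-1/55+1/125})=O(k^{-1/100}).\tag{14}$$

*Step 7: conclusion.* With probability $1-O(1/k)$ we have $\|U\|_F\le2k^{(\lambda+1)/2}$. Also $\gamma\ge k^{-1/200}$, because $\Lambda\ge1$. Let $\omega_i$ be the first maximizer of $|\Gamma_i^\omega|$ in $\Omega$. By (11), (13) and (14), with probability $1-O(k^{-1/100})$,
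$$|\Gamma_i^{\omega_i}|\ge c\,k^{-1/200-1/11-(\lambda+1)/2}\qquad\text{for all }i.$$
The vector $\Gamma_i^{\omega_i}$ is independent of $u_i$. So the event $|u_i\cdot\Gamma_i^{\omega_i}|<k^{-2}|\Gamma_i^{\omega_i}|$ has probability at most $k^{-2}$. After a union bound over $i$, (10) gives
$$|\kappa_i^{\omega_i}(\widetilde G)|\ge c\,k^{-3.1-\lambda/2}\ge2\beta\qquad\text{for all }i.$$
Together with (9), this verifies the hypothesis of Theorem 1(iii) for the true network $G$. Therefore
$$\sigma_k(M)\ge\beta(2n)^{-R-2}=n^{-O(\lambda)}.$$

The entries of $S$ have bounded fourth moments, for the same reason as $q$. By B.4,
$$\mathbb E_U\mathcal V\le k^\lambda\,\mathbb E\big[(1+\Lambda^2|v|^{2\gamma})\|S\|_F^2\big]\le n^{O(\lambda)}.$$
So $\mathcal V\le n^{O(\lambda)}$ with probability at least $1-1/k$. Proposition 2(c) completes the proof. ∎

**Remark 4 (Why depth plays no role).** The higher layers enter the proof only through the Hermite weights $c_d$, positivity and homogeneity. The random second layer suppresses their high-degree components. Positivity and homogeneity prevent the low-degree components from vanishing.

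## 4 Conclusion

For a sparse rectifier first layer, moments of constant order remove the need for as many outputs as neurons. When the second layer is Gaussian, the rank of the moment matrix can be proved for worst-case homogeneous upper layers, and the first layer is recovered in polynomial time.

Several questions remain. Theorem 3 does not cover biases or hard class labels above non-smooth layers. It would be useful to lower the moment order and to allow an estimated input density. We also have not addressed the signs of the rows or the weights of the higher layers.

## References

- R. Adamczak. A note on the sample complexity of the Er-SpUD algorithm by Spielman, Wang and Wright for exact recovery of sparsely used dictionaries. arXiv:1601.02049, 2016.
- P. Awasthi, A. Tang and A. Vijayaraghavan. Efficient algorithms for learning depth-2 neural networks with general ReLU activations. arXiv:2107.10209, 2021.
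- D. Bakry, I. Gentil and M. Ledoux. *Analysis and Geometry of Markov Diffusion Operators*. Springer, 2014.
- J. Błasiok and J. Nelson. An improved analysis of the ER-SpUD dictionary learning algorithm. arXiv:1602.05719, 2016.
- C. Borell. Positivity improving operators and hypercontractivity. *Mathematische Zeitschrift* 180, 1982.
- S. Chen, A. Klivans and R. Meka. Learning deep ReLU networks is fixed-parameter tractable. FOCS, 2021.
- A. Damian, J. D. Lee and J. Bruna. The generative leap: sharp sample complexity for efficiently learning Gaussian multi-index models. Preprint, 2025.
- A. Daniely, R. Frostig and Y. Singer. Toward deeper understanding of neural networks: the power of initialization and a dual view on expressivity. NIPS, 2016.
- I. Diakonikolas, J. Diakonikolas, P. Wang and N. Zarifis. Learning positive linear combinations of ReLUs in fully polynomial time. arXiv:2610.32940, 2026.
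- I. Diakonikolas, G. Iakovidis, D. Kane and L. Ren. Algorithms and SQ lower bounds for robustly learning real-valued multi-index models. arXiv:2505.21475, 2025.
- R. Ge, J. D. Lee and T. Ma. Learning one-hidden-layer neural networks with landscape design. ICLR, 2018.
- S. Goel and R. Panigrahy. Recovering the lowest layer of deep networks with high threshold activations. arXiv:1903.09231, 2019.
- S. Janson. *Gaussian Hilbert Spaces*. Cambridge University Press, 1997.
- M. Janzamin, H. Sedghi and A. Anandkumar. Score function features for discriminative learning: matrix and tensor framework. Preprint, 2014.
- M. Janzamin, H. Sedghi and A. Anandkumar. Beating the perils of non-convexity: guaranteed training of neural networks using tensor methods. arXiv:1506.08473, 2015.
- L. Lovász and S. Vempala. The geometry of logconcave functions and sampling algorithms. *Random Structures and Algorithms* 30, 2007.
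- K. Luh and V. Vu. Dictionary learning with few samples and matrix concentration. arXiv:1503.08854, 2015.
- H. Sedghi and A. Anandkumar. Provable methods for training neural networks with sparse connectivity. arXiv:1412.2693, 2014.
- D. Spielman, H. Wang and J. Wright. Exact recovery of sparsely-used dictionaries. COLT, 2012.
- J. Sun, Q. Qu and J. Wright. Complete dictionary recovery over the sphere I, II. *IEEE Transactions on Information Theory* 63, 2017.
- J. Tropp. User-friendly tail bounds for sums of random matrices. *Foundations of Computational Mathematics* 12, 2012.
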